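\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opt}{\Theta^{\ast}}

\title{A Short Proof of Linear Convergence of Iterative Thresholding\\ for Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{G-ISTA} is the proximal gradient method for $\ell_1$-penalized Gaussian maximum likelihood estimation. Guillot, Rajaratnam, Rolfs, Maleki and Wong bounded the eigenvalues of its iterates and stated a closed-form linear rate of convergence. In this paper, the eigenvalue bounds and the contraction are both derived from one identity for the scalar function $x+\zeta/x$. The argument uses no Hessian, mean value inequality or general convergence theorem. It also gives a smaller contraction factor, which settles a gap in the original result. The original rate was stated for every step size below an explicit threshold, but its derivation covers none of them. That rate is proved here on an explicit interval of step sizes ending at the threshold, and is shown to fail for very small steps. A closed-form rate that depends on the step is proved for all steps up to the threshold.
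\end{abstract}

\section{Introduction}

Estimating the inverse of a covariance matrix is a basic task in high dimensional statistics. For Gaussian data, the zeros of the inverse record conditional independences, so sparse estimates are of particular interest. Given a $p\times p$ sample covariance matrix $S\succeq 0$ and a penalty $\rho>0$, a standard estimator \cite{Banerjee} is
\begin{equation}\label{eq:problem}
\opt=\arg\min_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\rho\norm{\Theta}_1,
\end{equation}
where $\langle S,\Theta\rangle=\Tr(S\Theta)$ and $\norm{\Theta}_1=\sum_{i,j}|\Theta_{ij}|$.

Guillot et al.\ \cite{Guillot} solve Problem \eqref{eq:problem} by alternating a gradient step of size $\zeta$ with soft-thresholding, a method they call \texttt{G-ISTA}. Their main result is that each iteration shrinks the Frobenius distance to $\opt$ by an explicit factor less than one.

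This paper derives that result from the identity
\begin{equation}\label{eq:identity}
h_\zeta(x)-h_\zeta(y)=\Bigl(1-\frac{\zeta}{xy}\Bigr)(x-y),
\qquad\text{where } h_\zeta(x)=x+\frac{\zeta}{x}.
\end{equation}
Up to a translation, the gradient step applies $h_\zeta$ to the eigenvalues of the iterate. For $x,y\ge\sqrt\zeta$, the factor $1-\zeta/(xy)$ lies in $[0,1)$. Because it is nonnegative, a lower bound on the eigenvalues passes from one iterate to the next. Because it is less than one, the error contracts.

Section \ref{sec:prior} reviews earlier proofs and the ideas borrowed from them. Section \ref{sec:method} sets up the iteration. The convergence theorems are given in Section \ref{sec:convergence}, an exactly solvable example in Section \ref{sec:example}, and closing comments in Section \ref{sec:conclusion}. The two short proofs that use \eqref{eq:identity} are in Sections \ref{app:thm1} and \ref{app:thm2}. The rest of the supplement checks side facts that \cite{Guillot} quotes or leaves implicit.

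\section{Prior Work}\label{sec:prior}

Existing analyses have two parts: a contraction estimate for matrices with spectrum in an interval $[a,b]$, and a proof that the spectra of the iterates stay in such an interval.

\subsection{Contraction Estimates}

Guillot et al.\ \cite[Lemma 3]{Guillot} reduce the contraction to a Lipschitz bound for $X\mapsto X+\zeta X^{-1}$, and that reduction is kept here. They then vectorize the map, write its Jacobian with a Kronecker product, bound its spectrum along a segment by Weyl's inequality, and apply the mean value inequality. Their analysis has been adapted to the dual problem \cite{Dalal} and to the elastic net \cite{Price}. One can instead invoke the general theory of proximal gradient methods \cite{Chen,Schmidt}, after establishing strong convexity and Lipschitz constants on a suitable convex set. Atchad\'e, Mazumder and Chen \cite[Theorem 3]{Atchade} use tools from that theory and obtain the factor $1-\zeta/b^2$ for the squared error.

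Here these steps are replaced by one line of algebra in the eigenbases of the two matrices being compared. The device is classical. It is the usual finite-dimensional proof of Kittaneh's inequality \cite{Kittaneh}, which says that a Lipschitz function of normal matrices keeps its Lipschitz constant in the Frobenius norm; see also \cite{Bhatia,Wihler}. The contribution of this paper is to apply it to \texttt{G-ISTA}, and to use the fact that it pairs an eigenvalue of the iterate only with an eigenvalue of $\opt$. This pairing is what makes the constant stated in \cite{Guillot} provable.

\subsection{Eigenvalue Bounds}

Bounds on the spectrum of $\opt$ are due to Banerjee et al.\ \cite{Banerjee} and Lu \cite{Lu}. The iterates are bounded in \cite[Lemmas 4--8]{Guillot}. That proof uses a case analysis of $h_\zeta$, a decomposition of the thresholding error into sign matrices, and the theorems of Gershgorin and Weyl. A shorter route to the lower bound writes the thresholding error as a subgradient. It appears in Bybee and Atchad\'e \cite[Lemma 2]{Bybee}, who follow \cite[Lemma 2]{Atchade}, and it is the route taken below. The upper bound comes from the triangle inequality, as in \cite[Lemma 8]{Guillot}.

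\section{Methodology}\label{sec:method}

Write $\norm{\cdot}_2$ for the spectral norm and $\norm{\cdot}_F$ for the Frobenius norm. The objective in \eqref{eq:problem} is $F=f+g$, with $f(X)=-\log\det X+\langle S,X\rangle$ and $g(X)=\rho\norm{X}_1$. It is strictly convex, and its sublevel sets are compact because $F(X)\ge\sum_i(\rho\lambda_i(X)-\log\lambda_i(X))$. Hence $\opt$ exists and is unique. Throughout,
\[
\alpha=\frac{1}{\norm{S}_2+p\rho}.
\]

\subsection{Soft-Thresholding}

The subdifferential $\partial g(X)$ consists of the symmetric matrices $U$ with $|U_{ij}|\le\rho$ for all $i,j$, and $U_{ij}=\rho\sign X_{ij}$ when $X_{ij}\ne0$. Every such $U$ has $\norm{U}_2\le\norm{U}_F\le p\rho$, so
\begin{equation}\label{eq:SU}
S+U\preceq\alpha^{-1}I .
\end{equation}
Soft-thresholding is defined by $[\eta_\epsilon(A)]_{ij}=\sign(A_{ij})\max\{|A_{ij}|-\epsilon,0\}$. It is $1$-Lipschitz in each entry, and therefore in the Frobenius norm. For symmetric $A$, the definition gives, entry by entry,
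\begin{equation}\label{eq:soft}
X=\eta_{\zeta\rho}(A)\iff X=A-\zeta U\ \text{ for some } U\in\partial g(X).
\end{equation}

\subsection{The \texttt{G-ISTA} Iteration}

Let $h_\zeta(X)=X+\zeta X^{-1}$. Since $\nabla f(X)=S-X^{-1}$, the iteration with step sizes $\zeta_t>0$ is
\begin{equation}\label{eq:gista}
\Theta_{t+1}=T_{\zeta_t}(\Theta_t),\qquad
T_\zeta(X)=\eta_{\zeta\rho}\bigl(h_\zeta(X)-\zeta S\bigr).
\end{equation}
In \cite{Guillot} each step must also pass a line search test. The steps considered in Theorems \ref{thm:bounds} and \ref{thm:rate} always pass it (Section \ref{app:search}).

The optimality condition for Problem \eqref{eq:problem} is
\begin{equation}\label{eq:kkt}
(\opt)^{-1}=S+U^\ast\quad\text{for some } U^\ast\in\partial g(\opt).
\end{equation}
By \eqref{eq:SU} and \eqref{eq:soft} respectively, it implies
\begin{equation}\label{eq:fixed}
\opt\succeq\alpha I
\qquad\text{and}\qquad
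T_\zeta(\opt)=\opt\ \text{ for all }\zeta>0 .
\end{equation}

From now on, $\beta$ is \emph{any} number with $\opt\preceq\beta I$. The value used in \cite{Guillot} is the following one. Its form plays no role in the convergence proof, and it is verified in Section \ref{app:beta} for completeness.

\begin{lemma}[\cite{Banerjee,Lu}]\label{lem:beta}
One may take $\beta=\min\{(p-\alpha\Tr S)/\rho,\ \gamma\}$, where, with $W=(S+\frac\rho2I)^{-1}$,
\[
\gamma=\begin{cases}
\min\bigl\{\norm{S^{-1}}_1,\ (p-\rho\sqrt p\,\alpha)\norm{S^{-1}}_2-(p-1)\alpha\bigr\}&\text{if }S\succ0,\\
2\norm{W}_1-\Tr W&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\section{Convergence Analysis}\label{sec:convergence}

Let $\Theta_t$ be the iterates \eqref{eq:gista}, and let $e_t=\norm{\Theta_t-\opt}_F$. The three theorems below correspond, in order, to Theorems 1--3 of \cite{Guillot}.

\begin{thm}\label{thm:contraction}
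Let $\zeta>0$, and let $X,Y\succ0$ have eigenvalues $x_i$ and $y_j$. Then
\begin{equation}\label{eq:twopoint}
\norm{T_\zeta(X)-T_\zeta(Y)}_F\le\norm{h_\zeta(X)-h_\zeta(Y)}_F
\le\max_{i,j}\abs{1-\frac{\zeta}{x_iy_j}}\,\norm{X-Y}_F .
\end{equation}
In particular, if $aI\preceq\Theta_t,\opt\preceq bI$ with $a>0$, then
\begin{equation}\label{eq:ab}
e_{t+1}\le\max\left\{\abs{1-\frac{\zeta_t}{b^2}},\abs{1-\frac{\zeta_t}{a^2}}\right\}e_t .
\end{equation}
This factor is smallest at $\zeta_t=2/(a^{-2}+b^{-2})$, where it equals $1-2/(1+b^2/a^2)$.
\end{thm}
\begin{proof}
See Section \ref{app:thm1}.
\end{proof}

The condition $aI\preceq\opt\preceq bI$ is used in the proof of \cite[Theorem 1]{Guillot} but is absent from its statement. Section \ref{app:location} shows that it follows from the hypotheses stated there, both for constant steps and for the line search of \cite{Guillot}. The next theorem supplies explicit eigenvalue bounds.

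\begin{thm}\label{thm:bounds}
Let $\Theta_0\succeq\alpha I$, and let $0<\zeta_t\le\alpha^2$ for all $t$. Then, for all $t$,
\begin{equation}\label{eq:main}
\alpha I\preceq\Theta_t\preceq(\norm{\opt}_2+e_0)I
\qquad\text{and}\qquad
e_{t+1}\le\Bigl(1-\frac{\zeta_t}{\norm{\Theta_t}_2\norm{\opt}_2}\Bigr)e_t .
\end{equation}
If also $\Theta_0\preceq\beta I$, then $e_0\le\sqrt p\,(\beta-\alpha)$.
\end{thm}
\begin{proof}
See Section \ref{app:thm2}.
\end{proof}

Now set
\[
d=\sqrt p\,(\beta-\alpha),\qquad B=\beta+d,\qquad s=1-\frac{2\alpha^2}{\alpha^2+B^2}.
\]
For $\alpha I\preceq\Theta_0\preceq\beta I$ and a constant step $\zeta\le\alpha^2$, Theorem \ref{thm:bounds} already gives $\Theta_t\preceq BI$ and linear convergence at the closed-form rate $1-\zeta/(\beta B)$. The rate stated in \cite[Theorem 3]{Guillot} is $s$. To reach it, it is enough to use the progress made in the first step.

\begin{thm}\label{thm:rate}
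Let $\alpha I\preceq\Theta_0\preceq\beta I$, and let $\zeta_t=\zeta\in(0,\alpha^2]$ be constant. Then $e_{t+1}\le r(\zeta)\,e_t$ for all $t$, where
\[
r(\zeta)=1-\frac{\zeta}{\beta B-\zeta d/\beta}\ \le\ 1-\frac{\zeta}{B^2}\ <\ 1 .
\]
Moreover, if $p\ge2$ and $\beta>\alpha$, then
\[
\zeta_\ast:=\frac{2\alpha^2\beta B}{\alpha^2+B^2+2\alpha^2d/\beta}<\alpha^2,
\]
and $r(\zeta)\le s$ for every $\zeta\in[\zeta_\ast,\alpha^2]$.
\end{thm}
\begin{proof}
By Theorem \ref{thm:bounds}, $e_t\le e_1\le(1-\zeta/\beta^2)d$ for $t\ge1$. Hence $\norm{\Theta_t}_2\le\beta+(1-\zeta/\beta^2)d$, and this also holds for $t=0$. Substituting in \eqref{eq:main} gives the rate $r(\zeta)$.

Clearing denominators shows that $r(\zeta)\le s$ is equivalent to $\zeta\ge\zeta_\ast$. Finally, $\zeta_\ast<\alpha^2$ because $p\ge2$ and $2\sqrt p>9/4$ give
\[
\frac{\alpha^2+B^2+2\alpha^2d/\beta-2\beta B}{\beta-\alpha}
=p(\beta-\alpha)-(\beta+\alpha)+\frac{2\sqrt p\,\alpha^2}{\beta}
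>\frac{(\beta-\frac32\alpha)^2}{\beta}\ge0 . \qedhere
\]
\end{proof}

The excluded cases are trivial in the setting of \cite{Guillot}. If $\beta=\alpha$ then $\Theta_t=\opt$ for all $t$, and if $p=1$ then Lemma \ref{lem:beta} gives $\beta=\alpha$. The assumption on $\Theta_0$ is the one made in the proof of \cite[Theorem 3]{Guillot}. It holds for the diagonal matrix with entries $(S_{ii}+\rho)^{-1}$, since by \eqref{eq:kkt} the numbers $S_{ii}+\rho$ are the diagonal entries of $(\opt)^{-1}$.

\begin{remark}\label{rem:gap}
In \cite[Theorem 3]{Guillot}, the rate $s$ is asserted for \emph{every} constant step $\zeta<\alpha^2$. In that form the statement is false, as Section \ref{sec:example} shows, so some lower bound on $\zeta$ is necessary. The argument in \cite{Guillot} establishes the rate $1-\zeta/B^2$, which exceeds $s$ for all $\zeta<\alpha^2$. The value $s$ arises there from the optimal step $2/(\alpha^{-2}+B^{-2})$ in \eqref{eq:ab}, which lies outside that range. Theorem \ref{thm:rate} contains the rate established in \cite{Guillot} for all admissible steps, and proves the stated rate on $[\zeta_\ast,\alpha^2]$. If $\beta\ge2\alpha$, then $\zeta_\ast\le2\alpha^2\beta/B\le4\alpha^2/\sqrt p$, so in high dimension this interval is most of $(0,\alpha^2]$. The endpoint $\zeta_\ast$ is not claimed to be optimal.
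\end{remark}

\section{Demonstration of Convergence Rates}\label{sec:example}

Take $p\ge2$, $S=I$, $\Theta_0=\alpha I$ and a constant step $\zeta\le\alpha^2$. By \eqref{eq:kkt}, $\opt=\theta^\ast I$ with $\theta^\ast=1/(1+\rho)>\alpha$. The iterates have the form $\theta_tI$ with $\theta_t\ge\alpha>0$, so $\theta_{t+1}=h_\zeta(\theta_t)-\zeta(1+\rho)$. Since $\theta^\ast$ is a fixed point of this recursion, \eqref{eq:identity} gives
\[
\theta_{t+1}-\theta^\ast=\Bigl(1-\frac{\zeta}{\theta_t\theta^\ast}\Bigr)(\theta_t-\theta^\ast).
\]
Thus the contraction in \eqref{eq:main} is an equality at every step. In particular, $e_t\ge(1-\zeta/\alpha^2)^te_0$ with $e_0>0$. For $\zeta<(1-s)\alpha^2$, the rate $s$ therefore fails, even asymptotically.

\section{Conclusion}\label{sec:conclusion}

Linear convergence of \texttt{G-ISTA} has been reduced to the optimality condition, two entrywise properties of soft-thresholding, and the identity \eqref{eq:identity}. The iterate is compared with the optimum directly, without reference to the matrices between them. This removes the calculus from the contraction estimate and yields a factor that is attained in an example. That factor is small enough to give the constant of \cite{Guillot} on an explicit range of step sizes.

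\begin{thebibliography}{99}

\bibitem{Atchade}
Y.~F. Atchad\'e, R.~Mazumder, and J.~Chen.
Scalable computation of regularized precision matrices via stochastic optimization.
arXiv:1509.00426, 2015.

\bibitem{Banerjee}
O.~Banerjee, L.~El~Ghaoui, and A.~d'Aspremont.
Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data.
\emph{Journal of Machine Learning Research}, 9:485--516, 2008.

\bibitem{Bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Bybee}
L.~Bybee and Y.~Atchad\'e.
A scalable algorithm for Gaussian graphical models with change-points.
arXiv:1707.04306, 2017.

\bibitem{Chen}
G.~H.-G. Chen and R.~T. Rockafellar.
Convergence rates in forward-backward splitting.
\emph{SIAM Journal on Optimization}, 7:421--444, 1997.

\bibitem{Dalal}
O.~Dalal and B.~Rajaratnam.
G-AMA: Sparse Gaussian graphical model estimation via alternating minimization.
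arXiv:1405.3034, 2014.

\bibitem{Guillot}
D.~Guillot, B.~Rajaratnam, B.~T. Rolfs, A.~Maleki, and I.~Wong.
Iterative thresholding algorithm for sparse inverse covariance estimation.
In \emph{Advances in Neural Information Processing Systems 25}, 2012. arXiv:1211.2532.

\bibitem{Kittaneh}
F.~Kittaneh. On Lipschitz functions of normal operators.
\emph{Proceedings of the American Mathematical Society}, 94:416--418, 1985.

\bibitem{Lu}
Z.~Lu. Smooth optimization approach for sparse covariance selection.
\emph{SIAM Journal on Optimization}, 19(4):1807--1827, 2009.

\bibitem{Price}
B.~S. Price, A.~J. Molstad, and B.~Sherwood.
Estimating multiple precision matrices with cluster fusion regularization.
arXiv:2003.00371, 2020.

\bibitem{Schmidt}
M.~Schmidt. Convergence rate of proximal-gradient with a general step-size.
Note, University of British Columbia, 2014.

\bibitem{Wihler}
T.~P. Wihler. On the H\"older continuity of matrix functions for normal matrices.
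\emph{Journal of Inequalities in Pure and Applied Mathematics}, 10(4), Article 91, 2009.

\end{thebibliography}

\appendix
\section{Supplementary material}

\subsection{Proof of Theorem \ref{thm:contraction}}\label{app:thm1}

The first inequality in \eqref{eq:twopoint} holds because soft-thresholding is $1$-Lipschitz. For the second, take orthonormal bases with $Xu_i=x_iu_i$ and $Yv_j=y_jv_j$. By \eqref{eq:identity},
\[
u_i^T\bigl(h_\zeta(X)-h_\zeta(Y)\bigr)v_j
=\bigl(h_\zeta(x_i)-h_\zeta(y_j)\bigr)u_i^Tv_j
=\Bigl(1-\frac{\zeta}{x_iy_j}\Bigr)u_i^T(X-Y)v_j .
\]
Square and sum over $i,j$, using $\norm{A}_F^2=\sum_{i,j}(u_i^TAv_j)^2$.

For \eqref{eq:ab}, take $X=\Theta_t$ and $Y=\opt$, and use \eqref{eq:fixed} and $a^2\le x_iy_j\le b^2$. The factor in \eqref{eq:ab} is the larger of $1-\zeta_t/b^2$ and $\zeta_t/a^2-1$. One decreases in $\zeta_t$ and the other increases, so the minimum occurs where they are equal. This gives the stated values. \qed

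\subsection{Proof of Theorem \ref{thm:bounds}}\label{app:thm2}

For $x,y\ge\alpha$, the factor $1-\zeta_t/(xy)$ lies in $[0,1)$. In particular, $h_{\zeta_t}(x)\ge h_{\zeta_t}(\alpha)$ for $x\ge\alpha$, by \eqref{eq:identity}. So if $\Theta_t\succeq\alpha I$, then \eqref{eq:soft} and \eqref{eq:SU} give, for some $U_{t+1}\in\partial g(\Theta_{t+1})$,
\[
\Theta_{t+1}=h_{\zeta_t}(\Theta_t)-\zeta_t(S+U_{t+1})
\succeq\Bigl(\alpha+\frac{\zeta_t}{\alpha}\Bigr)I-\frac{\zeta_t}{\alpha}I=\alpha I .
\]
By induction, $\Theta_t\succeq\alpha I$ for all $t$. By \eqref{eq:fixed}, inequality \eqref{eq:twopoint} with $X=\Theta_t$ and $Y=\opt$ is now the contraction in \eqref{eq:main}. Hence $e_t\le e_0$, and $\norm{\Theta_t}_2\le\norm{\opt}_2+e_0$.

If $\Theta_0\preceq\beta I$, each of the $p$ eigenvalues of $\Theta_0-\opt$ has modulus at most $\beta-\alpha$, so $e_0\le\sqrt p\,(\beta-\alpha)$. \qed

This completes the proofs of Theorems \ref{thm:contraction}--\ref{thm:rate}. The remaining sections serve only to match their hypotheses with those of \cite{Guillot}.

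\subsection{Proof of Lemma \ref{lem:beta}}\label{app:beta}

Taking the inner product of \eqref{eq:kkt} with $\opt$, and using $\opt\succeq\alpha I$, gives
\[
\langle S,\opt\rangle+\rho\norm{\opt}_1=p,
\qquad
p\alpha\le\norm{\opt}_2+(p-1)\alpha\le\Tr\opt\le\norm{\opt}_1 .
\]
By the second chain, the following four estimates suffice.
\begin{enumerate}
\item Since $\langle S,\opt\rangle\ge\alpha\Tr S$, one has $\norm{\opt}_1\le(p-\alpha\Tr S)/\rho$.
\item If $S\succ0$, then $\Tr\opt\le\norm{S^{-1}}_2\langle S,\opt\rangle\le\norm{S^{-1}}_2(p-\rho\sqrt p\,\alpha)$.
\item If $S\succ0$, then $S^{-1}$ minimizes $f$. So $F(\opt)\le F(S^{-1})$ forces $\norm{\opt}_1\le\norm{S^{-1}}_1$.
\item The matrix $W$ minimizes $f+\frac\rho2\Tr$. So $F(\opt)\le F(W)$ forces $2\norm{\opt}_1-\Tr\opt\le2\norm{W}_1-\Tr W$, and the left side is at least $\norm{\opt}_1$. \qed
\end{enumerate}

\subsection{The line search}\label{app:search}

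Let $D=T_\zeta(X)-X$. The line search of \cite{Guillot} accepts the step $\zeta$ at $X$ if $X+D\succ0$ and
\[
f(X+D)-f(X)-\langle\nabla f(X),D\rangle\le\frac{\norm{D}_F^2}{2\zeta}.
\]

\begin{lemma}\label{lem:search}
If $0<m\le\alpha$ and $X\succeq mI$, then every step $0<\zeta\le m^2$ is accepted.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:SU} remains true with $m$ in place of $\alpha$, so the argument of Section \ref{app:thm2} gives $X+D\succeq mI$. Hence $X_\tau=X+\tau D\succeq mI$ for $\tau\in[0,1]$, and the left side of the test equals
\[
\int_0^1\langle X^{-1}-X_\tau^{-1},D\rangle\,d\tau
=\int_0^1\tau\,\langle X^{-1}DX_\tau^{-1},D\rangle\,d\tau
\le\frac{\norm{D}_F^2}{2m^2}. \qedhere
\]
\end{proof}

\subsection{Location of the optimum}\label{app:location}

\begin{lemma}\label{lem:location}
Suppose that $0\prec aI\preceq\Theta_t\preceq bI$ and $\zeta_t\le a^2$ for all $t$, and that $\sum_t\zeta_t=\infty$. Then $aI\preceq\opt\preceq bI$.
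\end{lemma}
\begin{proof}
By \eqref{eq:soft}, $\Theta_{t+1}=h_{\zeta_t}(\Theta_t)-\zeta_t(S+U_{t+1})$ with $U_{t+1}\in\partial g(\Theta_{t+1})$. For $t\ge1$, put $R_t=S+U_t-\Theta_t^{-1}\in\partial F(\Theta_t)$. Then
\[
\Theta_t=\eta_{\zeta_t\rho}(\Theta_t+\zeta_tU_t),
\qquad
\Theta_{t+1}=\eta_{\zeta_t\rho}(\Theta_t+\zeta_tU_t-\zeta_tR_t),
\]
so $\norm{\Theta_{t+1}-\Theta_t}_F\le\zeta_t\norm{R_t}_F$. Also $\zeta_tR_{t+1}=h_{\zeta_t}(\Theta_t)-h_{\zeta_t}(\Theta_{t+1})$, so \eqref{eq:twopoint} gives $\norm{R_{t+1}}_F\le(1-\zeta_t/b^2)\norm{R_t}_F$. Hence $R_t\to0$, and $F(\Theta_t)-F(\opt)\le\langle R_t,\Theta_t-\opt\rangle\to0$. The iterates have a cluster point in the compact set $\{aI\preceq X\preceq bI\}$, and it must be $\opt$.
\end{proof}

The condition $\sum_t\zeta_t=\infty$ is clear for constant steps. It also holds for the line search of \cite{Guillot}. With $D=\Theta_{t+1}-\Theta_t\ne0$, that search starts from the Barzilai--Borwein step $\norm{D}_F^2/\langle\Theta_t^{-1}D\Theta_{t+1}^{-1},D\rangle\ge a^2$. It backtracks by a fixed factor $c\in(0,1)$, and may fall back on the step $\lambda_{\min}(\Theta_{t+1})^2\ge a^2$. By Lemma \ref{lem:search}, the step it returns is at least $c\min\{a,\alpha\}^2$. If $D=0$, then $\Theta_t$ satisfies \eqref{eq:kkt} and already equals $\opt$.

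\end{document}
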